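# Distributed Zeroth-Order Stochastic Optimization with Rough Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a time-varying network minimize the average of their local costs, using one noisy function value per node and iteration. Known rates require every local cost to be smooth or Lipschitz, although only the average is minimized. We determine how much local regularity the single point algorithm of Li and Assaad needs. If the average is smooth and strongly convex, it needs none: with uniform perturbations, the error after $T$ iterations is $O(T^{-1/2})$ for arbitrary bounded measurable local costs. If the average is Lipschitz and convex, it needs exactly half a derivative. More precisely, let the local costs differ from their average by functions with modulus of continuity $\omega$. With smooth radial perturbations and the best constant step-sizes, reaching error $\varepsilon$ takes $\Theta(\varepsilon^{-4}+\omega(\varepsilon)^2\varepsilon^{-5})$ iterations in the worst case. The lower bound holds on every admissible network with at least two nodes. Thus the rate $T^{-1/4}$ survives if and only if $\omega(\delta)=O(\sqrt\delta)$, and it falls to $T^{-1/5}$ for merely bounded costs.

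## I. Introduction

In distributed zeroth-order optimization, $N$ nodes minimize the average $f$ of local costs $f_1,\dots,f_N$, and each node sees only noisy values of its own cost. Li and Assaad [1] studied a simple algorithm for this task. In each time slot, a node averages the variables of its neighbors and takes a step along a single point gradient estimate. They obtained an error $O(T^{-1/2})$ when $f$ is strongly convex and every $f_i$ is smooth, and $O(T^{-1/4})$ when every $f_i$ is Lipschitz and convex.

Two features of their analysis stand out. First, strong convexity is asked only of the average, whereas smoothness is asked of each node. Second, their bound on the disagreement between nodes uses only the boundedness of the costs, and it is far below the perturbation radius: $t^{-3/4}$ against $t^{-1/4}$. This suggests a question. *If the average is regular, how rough may the local costs be?*

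Such costs arise when the decision determines which node bears each task. The share of one node then jumps at every reassignment, even if the total is smooth. The difficulty is that different nodes query different points, so the jumps do not cancel in their observations.

Our answer has two parts.

1. For a smooth and strongly convex average, the rate $O(T^{-1/2})$ holds for all bounded measurable local costs, provided that the perturbation has a density of bounded variation (Theorem 3). With $\pm1$ perturbations the algorithm can fail to converge (Proposition 4).
2. For a Lipschitz convex average, we find the worst-case iteration count under constant step-sizes, up to constant factors, for every modulus of continuity (Theorem 5). For $s$-Hölder local costs the error is $\Theta(T^{-1/(5-2s)})$ if $s\le1/2$, and $\Theta(T^{-1/4})$ if $s\ge1/2$. The loss occurs even on a complete graph. It can be removed by running the algorithm in blocks (Proposition 9).

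**Related work.** The single point estimator and its $T^{-1/4}$ analysis follow [2], and $T^{-1/2}$ is the order of the centralized lower bound [3]. Akhavan, Pontil and Tsybakov [4] obtain this order over a fixed network, with optimal dependence on the dimension. Mhanna and Assaad [5] obtain it with gradient tracking. Both assume smooth local costs. Pang and Hu [6] allow nonconvex local costs with a convex sum. For Lipschitz local costs, [7], [8] control the disagreement through the regularity of the smoothed costs, an idea that we also use. In first-order optimization, repeated averaging confines the local smoothness constants to a logarithm [9]. Discontinuous costs have been treated for a single decision maker [10]–[12], where there is no disagreement. We know of no earlier distributed rate for discontinuous local costs, and of no sharp local regularity threshold.

The drift that we isolate is a counterpart of the first-order bias of decentralized gradient descent, expanded for smooth costs in [13]. Our lower bound adapts the ratchet effect of Büttiker and Landauer [14], [15], in which position-dependent noise turns a periodic force into transport. The $T^{-1/4}$ lower bound of [16] concerns abstract biased gradient oracles, whereas ours uses actual costs and a specific algorithm. Ours is not a minimax bound: more elaborate centralized methods reach $T^{-1/2}$, up to logarithms, on convex functions [17].

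Sections II and III give the model and the algorithm. Sections IV and V treat the two classes of average costs, and Section VI concludes. The remaining proofs are in the appendices.

## II. Problem setting and assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(r)$ for the closed ball of radius $r$ about the origin, and $J$ for the $N\times N$ matrix with entries $1/N$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the perturbation law and on the parameters $M,N,a,\tau,r,R,C,\mu,L,\ell,\beta_0$ introduced below. They never depend on $t$, $T$, $\varepsilon$, the modulus $\omega$, the constant step-sizes $\alpha,\beta$, or the particular costs.

### A. Problem setting

Node $i$ can observe $F_i(\theta;\xi_{i,t})$ at one point $\theta\in\mathbb R^M$ in slot $t$. The variables $\xi_{i,t}$ are independent, and identically distributed for each $i$. Put $f_i=\mathbb E F_i(\cdot\,;\xi_{i,t})$ and $f=\frac1N\sum_i f_i$, and let $\theta^*$ minimize $f$ over a set $\mathcal K$.

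Node $i$ keeps a variable $\theta_i(t)\in\mathcal K$ and communicates through a matrix $A(t)$. Performance is measured by

$$
\mathrm{err}(T)=\mathbb E f(\hat x)-f(\theta^*),\qquad \hat x=\frac1T\sum_{t=1}^Tx_t,\qquad x_t=\frac1N\sum_{i=1}^N\theta_i(t). \tag{1}
$$

We write $\mathbb E_t$ for expectation given everything before slot $t$, and $\overline{\mathbb E}X_t=\frac1T\sum_{t=1}^T\mathbb EX_t$.

Queries are allowed in $\mathcal K^+=\mathcal K+\mathcal B(V)$, where $V$ bounds the norm of the perturbation. Thus $\mathcal K$ plays the role of the shrunken set that is assumed in [1] to contain the minimizer. For the analysis, we extend the costs to $\mathbb R^M$ by composing them with the projection onto $\mathcal K^+$.

### B. Assumptions

**A1:** The matrices $A(t)$ are deterministic and doubly stochastic. Their diagonal entries and their nonzero entries are at least $a>0$. The union of the graphs of any $\tau$ consecutive matrices is strongly connected.

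For $u<t$, let $W(t,u)=A(t-1)\cdots A(u+1)-J$, where an empty product is the identity. Under A1 there are $\rho<\infty$ and $\eta\in(0,1)$, depending only on $N,a,\tau$, such that [18], [19]

$$
|W_{ij}(t,u)|\le\rho\,\eta^{t-u}. \tag{2}
$$

**A2:** $\mathcal K$ is closed and convex, and $\mathcal B(r)\subseteq\mathcal K\subseteq\mathcal B(R)$ with $r>0$.

**A3:** Each $F_i$ is measurable, and $|F_i|\le C$.

Section IV uses the following assumption, which concerns the average alone.

**A4:** $f$ is $\mu$-strongly convex on $\mathcal K$ and has an $L$-Lipschitz gradient on $\mathcal K^+$.

For Section V, call $\omega:(0,\infty)\to[0,4C]$ a *modulus* if $\omega(\delta)$ is nondecreasing and $\omega(\delta)/\delta$ is nonincreasing.

**A5:** $f$ is convex and $\ell$-Lipschitz on $\mathcal K^+$, and for all $i$ and $x\ne y$,

$$
|(f_i-f)(x)-(f_i-f)(y)|\le\omega(\|x-y\|).
$$

For $\omega\equiv4C$, the last inequality follows from A3. The local costs are never assumed to be convex.

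## III. The single point algorithm

### A. The gradient estimator

For a radius $\beta=\beta_t\in(0,1]$, define

$$
\hat g_i(t)=\frac{\nu_{i,t}}{\beta}F_i\big(\theta_i(t)+\beta\nu_{i,t};\xi_{i,t}\big),\qquad G_i(x)=\frac1\beta\,\mathbb E\big[\nu f_i(x+\beta\nu)\big]. \tag{3}
$$

The $\nu_{i,t}$ are independent copies of a vector $\nu$, independent of the noise. Hence $\mathbb E_t\hat g_i(t)=G_i(\theta_i(t))$. Put $G=\frac1N\sum_iG_i$. We use two conditions on $\nu$.

**P1:** $\mathbb E\nu=0$, $\mathbb E\nu\nu^{\mathsf T}=I$ and $\|\nu\|\le V$. Moreover, $\nu$ has a density $p$ with $\int|p(z+y)-p(z)|\,dz\lesssim\|y\|$.

**P2:** P1 holds, and $p$ is rotation invariant and twice continuously differentiable.

Independent coordinates that are uniform on $[-\sqrt3,\sqrt3]$ satisfy both P1 and setting S1 of [1]. An example of P2 is $p(z)\propto(M+8-\|z\|^2)_+^3$, which is a uniform unit vector multiplied by a random length.

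Roughness enters through the largest local slope at scale $\beta$:

$$
\sigma=\frac1\beta\max_i\sup_{\|x-y\|\le\beta}|f_i(x)-f_i(y)|\le\frac{2C}{\beta}. \tag{4}
$$

**Lemma 1.** *Assume A2 and A3.*

*(i) Under P1, $\|G_i\|\lesssim\sigma$, and $G_i$ is $O(\sigma/\beta)$-Lipschitz. If A4 holds, then $\|G-\nabla f\|\lesssim\beta$ on $\mathcal K$.*

*(ii) Under P2, $G_i$ has continuous second derivatives of size $O(\sigma/\beta^2)$. If A5 holds, then $G=\nabla\tilde f$, where $\tilde f$ is $\ell$-Lipschitz, is convex on $\mathcal K$, and satisfies $|\tilde f-f|\le\ell V\beta$.*

See Appendix A for the proof.

### B. Distributed algorithm

Starting from $\theta_i(1)=0$, the algorithm of [1] performs

$$
\theta_i(t+1)=\Pi_{\mathcal K}\Big(\sum_jA_{ij}(t)\theta_j(t)-\alpha_t\hat g_i(t)\Big). \tag{5}
$$

Let $\pi_i(t)$ be the argument of this projection minus its value. We also set

$$
\gamma_t=\frac{\alpha_t}{\beta_t},\qquad \kappa_t=\frac{\alpha_t}{\beta_t^2},\qquad d_i(t)=\theta_i(t)-x_t,\qquad b_t=\frac1N\sum_i\big(G_i(\theta_i(t))-G_i(x_t)\big).
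$$

Here $\gamma_t$ is the length scale of one step, and $\kappa_t$ is its ratio to the radius. The vector $b_t$ is the bias caused by disagreement. In slot $t$, the quantities $G_i$, $G$ and $\sigma$ are taken at radius $\beta_t$.

**Lemma 2.** *Assume A1–A3 and P1. Let the step-sizes be constant, or let $\alpha_t\propto t^{-1}$ and $\beta_t\propto t^{-1/4}$. Then*

$$
\|d_i(t)\|+\|\pi_i(t)\|+\|x_{t+1}-x_t\|\lesssim\gamma_t,\qquad \|b_t\|\lesssim\sigma\kappa_t. \tag{6}
$$

*For each $y\in\mathcal K$,*

$$
\begin{aligned}
\mathbb E_t\|x_{t+1}-y\|^2\le{}&\|x_t-y\|^2-2\alpha_t\langle G(x_t)+b_t,x_t-y\rangle\\
&-\frac2N\sum_i\mathbb E_t\langle\pi_i(t),\theta_i(t+1)-y\rangle+O(\gamma_t^2),
\end{aligned} \tag{7}
$$

*and every inner product in the last sum is nonnegative.*

The proof is in Appendix B.

## IV. Convergence rate for a smooth strongly convex average

### A. Main result

**Theorem 3.** *Assume A1–A4 and P1. Let $\alpha_t=3/(\mu t)$ and $\beta_t=\beta_0t^{-1/4}$, with $0<\beta_0\le1$. Then*

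$$
\mathrm{err}(T)\lesssim T^{-1/2},\qquad \max_i\mathbb E\|\theta_i(T+1)-\theta^*\|^2\lesssim T^{-1/2}.
$$

The constants are uniform over all ways of splitting $f$ into local costs that satisfy A3.

### B. Proof of Theorem 3

By (4) and (6), $\|b_t\|\lesssim\alpha_t/\beta_t^3\lesssim t^{-1/4}$. Lemma 1 then shows that $e_t=G(x_t)+b_t-\nabla f(x_t)$ has norm $O(t^{-1/4})$. Strong convexity and Young's inequality give

$$
2\langle\nabla f(x_t)+e_t,x_t-\theta^*\rangle\ge2\big(f(x_t)-f(\theta^*)\big)+\frac\mu2\|x_t-\theta^*\|^2-\frac2\mu\|e_t\|^2.
$$

Put $\Delta_t=\mathbb E\|x_t-\theta^*\|^2$. Insert this bound into (7), divide by $\alpha_t$, and use $\kappa_t\lesssim t^{-1/2}$. We obtain

$$
2\,\mathbb E\big[f(x_t)-f(\theta^*)\big]\le\frac\mu3\big((t-1)\Delta_t-t\Delta_{t+1}\big)+O(t^{-1/2}).
$$

Summing over $t\le T$ yields $2\,\overline{\mathbb E}[f(x_t)-f(\theta^*)]+\frac\mu3\Delta_{T+1}\lesssim T^{-1/2}$. Convexity gives the first claim, and (6) gives the second. ∎

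### C. Discussion

The step-sizes have the same form as in [1]. Without local regularity, the disagreement $t^{-3/4}$ can be amplified by $\beta_t^{-2}\asymp t^{1/2}$. The result has the same order as the estimation bias $t^{-1/4}$ that was already present.

Some condition on the perturbation beyond its moments is needed. The law in the next statement satisfies both settings S1 and S2 of [1].

**Proposition 4.** *Let $M=1$, $N=3$, $\mathcal K=[-1,1]$, and let $\nu$ be uniform on $\{-1,1\}$. For the step-sizes of Theorem 3, there are a fixed network and noise-free costs satisfying A1–A4 for which $\inf_T\mathrm{err}(T)>0$.*

The proof is in Appendix C.

## V. Convergence rate for a Lipschitz convex average

### A. Main result

As in [1], this case is treated with constant step-sizes $\alpha>0$ and $\beta\in(0,1]$. Fix $C,\ell>0$ and a modulus $\omega$, and define

$$
T^*(\varepsilon)=\frac1{\varepsilon^4}+\frac{\omega(\varepsilon)^2}{\varepsilon^5}. \tag{8}
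$$

For a given network, call $(\alpha,\beta,T)$ *$\varepsilon$-accurate* if $\mathrm{err}(T)\le\varepsilon$ for all costs satisfying A3 and A5.

**Theorem 5.** *Assume A2 and P2. There are constants $c_-,c_+,\varepsilon_0>0$, independent of $\omega$, with the following properties for every network satisfying A1 and every $0<\varepsilon\le\varepsilon_0$.*

*(a) There are $\alpha,\beta$ such that $(\alpha,\beta,T)$ is $\varepsilon$-accurate for all $T\ge c_+T^*(\varepsilon)$.*

*(b) If $N\ge2$ and $\mathcal K=[-1,1]^M$, then every $\varepsilon$-accurate triple has $T\ge c_-T^*(\varepsilon)$.*

### B. Proof of Theorem 5

The pathwise bound on $b_t$ in (6) would give (8) with $\omega(\varepsilon)$ in place of its square. It would therefore require Lipschitz local costs for the rate $T^{-1/4}$. The gain comes from the fact that most of the disagreement is centered noise. Only its systematic part contributes at leading order, through the drift

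$$
\Gamma_t(x)=-\frac\alpha N\sum_{i,j}Z_{ij}(t)\,\nabla G_i(x)\,G_j(x),\qquad Z(t)=\sum_{u=1}^{t-1}W(t,u). \tag{9}
$$

Here $\nabla G_i$ is the Jacobian. By (2), $|Z_{ij}(t)|\lesssim1$. The rows of $Z(t)$ sum to zero.

**Lemma 6.** *Assume A1–A3, A5, P2 and $\kappa\le1$. Then*

$$
\overline{\mathbb E}\sum_i\|\pi_i(t)\|\lesssim\alpha\Big(\kappa+\sup_{\mathcal K}\|G\|+\sigma\kappa\Big), \tag{10}
$$

*and for every $y\in\mathcal K$,*

$$
\overline{\mathbb E}\,\langle G(x_t)+\Gamma_t(x_t),x_t-y\rangle\lesssim\frac1{\alpha T}+\kappa+\sigma\kappa^2. \tag{11}
$$

This is proved in Appendix D. To deduce part (a), suppose that $\alpha\le\beta^3$, so that $\kappa\le\beta$ and $\sigma\kappa\le2C$. Lemma 1 gives $\|\Gamma_t\|\lesssim\alpha\sigma^2/\beta$, and A5 gives $\sigma\le\ell+\omega(\beta)/\beta$. Apply (11) with $y=\theta^*$ and use the properties of $\tilde f$ in Lemma 1:

$$
\mathrm{err}(T)\lesssim\frac1{\alpha T}+\beta+\frac\alpha{\beta^2}+\frac{\alpha\,\omega(\beta)^2}{\beta^3}. \tag{12}
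$$

Choose $\alpha=\beta^4/(\beta+\omega(\beta)^2)$. The right side is then $O(\beta)$ whenever $T\ge1/(\alpha\beta)=T^*(\beta)$. Taking $\beta$ to be a small constant multiple of $\varepsilon$ proves (a).

For part (b), we show that each term of (12) reflects an actual obstruction. The first three appear already when all nodes have the same cost.

**Lemma 7.** *In the setting of part (b), for $\varepsilon_0$ small enough, every $\varepsilon$-accurate triple satisfies $T\ge2$ and*

$$
\frac1{\alpha T}\lesssim\varepsilon,\qquad \kappa\lesssim\varepsilon,\qquad \beta\lesssim\varepsilon. \tag{13}
$$

For the fourth term, we give two nodes opposite oscillations with a period of order $\beta$. The resulting drift $\Gamma_t$ is periodic and has zero spatial mean. We then modulate the noise so that the iterates linger where this drift pushes them away from the minimizer.

**Lemma 8.** *In the same setting, every $\varepsilon$-accurate triple satisfies*

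$$
\alpha\,\omega(\varepsilon)^2\lesssim\varepsilon^4. \tag{14}
$$

These lemmas are proved in Appendices E and F. They give

$$
\frac1T=\frac1{\alpha T}\,\kappa\beta^2\lesssim\varepsilon^4,\qquad \frac{\omega(\varepsilon)^2}T=\frac1{\alpha T}\,\alpha\,\omega(\varepsilon)^2\lesssim\varepsilon^5,
$$

which proves (b). ∎

### C. Discussion

By Theorem 5, the worst-case rate is $T^{-1/4}$ exactly when $\omega(\delta)=O(\sqrt\delta)$. Some special cases follow.

| Deviations $f_i-f$ | Iterations for error $\varepsilon$ |
|---|---|
| $H$-Lipschitz, with $H\le1/\varepsilon$ | $\Theta(\varepsilon^{-4}+H^2\varepsilon^{-3})$ |
| $s$-Hölder, $1/2\le s\le1$ | $\Theta(\varepsilon^{-4})$ |
| $s$-Hölder, $0<s<1/2$ | $\Theta(\varepsilon^{-(5-2s)})$ |
| bounded and measurable | $\Theta(\varepsilon^{-5})$ |

In the first row, the local Lipschitz constants affect only the second term. In the bound of [1], the square of their mean multiplies $\varepsilon^{-4}$.

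The second term of (8) can be avoided by changing the algorithm, while keeping one query and one broadcast per node and slot. We use the standard device of running mini-batches alongside averaging [20], [21].

Divide time into blocks of $n$ slots. Node $i$ holds a center $c_i^k$ and a variable $y_i$, both initially zero. Throughout block $k$, it forms the estimates (3) around the frozen point $c_i^k$ and accumulates their sum $S_i^k$. In each slot it also updates $y_i\leftarrow\sum_jA_{ij}(t)y_j$. At the end of the block it sets

$$
c_i^{k+1}=\Pi_{\mathcal K}(y_i),\qquad y_i\leftarrow c_i^{k+1}-\alpha S_i^k.
$$

**Proposition 9.** *Assume A1–A3 and P2, and let $f$ be convex and $\ell$-Lipschitz on $\mathcal K^+$. For large $T$, take $\alpha=T^{-3/4}$, $\beta=T^{-1/4}$, and the least $n$ with $\eta^n\le T^{-2}$. At every node, the mean of $c_i^1,\dots,c_i^{\lfloor T/n\rfloor}$ has expected error $O(T^{-1/4})$.*

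The proof is in Appendix G.

## VI. Conclusion

With suitable perturbations, the single point algorithm needs no local continuity for the rate $T^{-1/2}$. With constant step-sizes, it needs precisely Hölder exponent $1/2$ for the rate $T^{-1/4}$. Below that exponent, disagreement can create a systematic drift on any admissible network with two or more nodes.

We have not optimized the dependence on the dimension or the network. The hard instances depend on the target accuracy and the step-sizes, and they use position-dependent noise, which the model of [1] permits. We have not determined the threshold for additive noise or for perturbations on the unit sphere.

## Appendix A. Proof of Lemma 1

Let $\psi(z)=zp(z)$. Since $\int\psi=0$, a change of variables gives, for all $x,y$,

$$
G_i(y)=\frac1\beta\int\psi\Big(z-\frac{y-x}\beta\Big)\big(f_i(x+\beta z)-f_i(x)\big)\,dz. \tag{15}
$$

If $\|y-x\|\le\beta$, only points with $\|z\|\le V+1$ contribute. At these points the second factor is at most $(V+2)\sigma\beta$ in absolute value. Taking $y=x$ gives $\|G_i\|\lesssim\sigma$.

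By P1, $\int\|\psi(z-u)-\psi(z)\|\,dz\lesssim\|u\|$ for $\|u\|\le1$. Hence $\|G_i(y)-G_i(x)\|\lesssim\sigma\|y-x\|/\beta$ for $\|y-x\|\le\beta$. Subdividing a segment extends this to all $x,y$. Under A4, Taylor's formula and the moment conditions give $\|G-\nabla f\|\le LV^3\beta/2$ on $\mathcal K$.

Under P2, differentiate (15) twice in $y$ at $y=x$ to bound the second derivatives. Next, write $p(z)=\bar p(\|z\|)$ and set $q(z)=\int_{\|z\|}^\infty u\bar p(u)\,du$. This function is nonnegative and supported in $\mathcal B(V)$, and $\nabla q=-\psi$. Integration by parts gives $\int q=\mathbb E\nu_1^2=1$. Thus $\tilde f(x)=\int f(x+\beta z)q(z)\,dz$ has gradient $G$. Its other properties hold because it is an average of translates of $f$. ∎

## Appendix B. Proof of Lemma 2

The point $\sum_jA_{ij}(t)\theta_j(t)$ lies in $\mathcal K$, so $\|\pi_i(t)\|\le\alpha_t\|\hat g_i(t)\|\le VC\gamma_t$. Double stochasticity gives

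$$
\begin{aligned}
x_{t+1}-x_t&=-\frac1N\sum_i\big(\alpha_t\hat g_i(t)+\pi_i(t)\big),\\
d_i(t)&=-\sum_{u<t}\sum_jW_{ij}(t,u)\big(\alpha_u\hat g_j(u)+\pi_j(u)\big).
\end{aligned} \tag{16}
$$

For both schedules, $\gamma_u\le(1+t-u)\gamma_t$. Thus (2) gives the first bound in (6), and Lemma 1 gives the second.

Now expand $\|x_{t+1}-y\|^2$ using (16). Replacing $x_t$ by $\theta_i(t+1)$ in $\langle\pi_i(t),x_t-y\rangle$ costs $O(\gamma_t^2)$. Taking $\mathbb E_t$ proves (7). The sign statement is the variational characterization of the projection. ∎

## Appendix C. Proof of Proposition 4

Take $A(t)=\chi I+(1-\chi)J$, with $\chi\in(0,1)$ transcendental. Consider first a *null run*, in which there is no projection and the three nodes always observe the values $c,0,0$. In this run,

$$
\theta_1(t+1)=-\frac c3\sum_{u\le t}\gamma_u\nu_{1,u}(1+2\chi^{t-u}),\qquad
\theta_2(t+1)=-\frac c3\sum_{u\le t}\gamma_u\nu_{1,u}(1-\chi^{t-u}).
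$$

After division by $c\gamma_1/3$, these are polynomials in $\chi$ with algebraic coefficients. For $t\ge2$, their coefficients of $\chi^{t-1}$ are $\pm2$ and $\pm1$, respectively. For $t=1$, their values are $\pm3$ and $0$. The two expressions are therefore unequal, even when computed from different sign sequences.

Let $\mathcal Q$ be the countable set of points that node 1 can query at times $t\ge2$ in the null run. Every query has the form $\pm\beta_t+cu$, where $u$ ranges over a countable set independent of $c$. The numbers $\beta_t$ are distinct. Hence, for all but countably many $c$, no possible query of node 2 lies in $\mathcal Q$. In particular, $\pm\beta_0\notin\mathcal Q$.

For such a $c$, define on $[-2,2]$

$$
f(x)=\frac c3+\mu(x^2-\beta_0^2)\Big(1+\frac x{12}\Big).
$$

Then $\mu\le f''\le3\mu$, $f(\pm\beta_0)=c/3$ and $\theta^*\ne0$. Let $(f_1,f_2,f_3)$ equal $(c,3f-c,0)$ on $\mathcal Q$ and $(3f,0,0)$ elsewhere. With these costs, the algorithm follows the null run for as long as that run stays in $\mathcal K$.

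In the null run, $x_t$ is a martingale with variance at most $c^2\sum_u\gamma_u^2<\infty$, and $|d_i(t)|\le c\gamma_1/(1-\chi)$. Choose $c>0$ small. By Kolmogorov's inequality, with probability at least $1/2$ all iterates stay within $|\theta^*|/2$ of zero forever. Thus $\mathrm{err}(T)\ge\mu|\theta^*|^2/16$ for all $T$. ∎

## Appendix D. Proof of Lemma 6

Since $\mathcal B(r)\subseteq\mathcal K$, the projection inequality gives $\langle\pi_i(t),\theta_i(t+1)\rangle\ge r\|\pi_i(t)\|$. Sum (7) with $y=0$, and use $x_1=0$, $\gamma^2=\alpha\kappa$ and (6). This proves (10).

Summing (7) for a general $y$ gives

$$
\overline{\mathbb E}\,\langle G(x_t)+b_t,x_t-y\rangle\lesssim\frac1{\alpha T}+\kappa.
$$

It remains to replace $b_t$ by $\Gamma_t(x_t)$. Put $\Psi_i(x)=\nabla G_i(x)^{\mathsf T}(x-y)$. On $\mathcal K$, this function has size $O(\sigma/\beta)$ and is $O(\sigma/\beta^2)$-Lipschitz. Taylor's formula and (6) give

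$$
\langle b_t,x_t-y\rangle=\frac1N\sum_i\langle\Psi_i(x_t),d_i(t)\rangle+O(\sigma\kappa^2).
$$

Insert (16). With $e_j(u)=\hat g_j(u)-G_j(\theta_j(u))$, split

$$
\alpha\hat g_j(u)+\pi_j(u)=\alpha G_j(x_t)+\alpha\big(G_j(\theta_j(u))-G_j(x_t)\big)+\alpha e_j(u)+\pi_j(u).
$$

The first piece produces exactly $\langle\Gamma_t(x_t),x_t-y\rangle$. We bound the other three using $\sigma\beta\le2C$ and $\sum_{u<t}(t-u)|W_{ij}(t,u)|\lesssim1$.

*Second piece.* By (6), $\|\theta_j(u)-x_t\|\lesssim(t-u)\gamma$. The contribution is therefore of order at most

$$
\frac\sigma\beta\cdot\alpha\cdot\frac\sigma\beta\,\gamma=(\sigma\beta)\,\sigma\kappa^2\lesssim\sigma\kappa^2.
$$

*Third piece.* We have $\mathbb E_ue_j(u)=0$ and $\|\alpha e_j(u)\|\lesssim\gamma$. Hence

$$
\big|\mathbb E\langle\Psi_i(x_t),\alpha e_j(u)\rangle\big|=\big|\mathbb E\langle\Psi_i(x_t)-\Psi_i(x_u),\alpha e_j(u)\rangle\big|\lesssim(t-u)\,\sigma\kappa^2.
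$$

The weights $W_{ij}(t,u)$ are deterministic, so the expected contribution is $O(\sigma\kappa^2)$.

*Fourth piece.* Exchange the sums over $t$ and $u$, and apply (10). The averaged contribution is of order at most

$$
\frac\sigma\beta\,\alpha(\kappa+\ell+\sigma\kappa)=(\sigma\beta)\,\kappa(\kappa+\ell+\sigma\kappa)\lesssim\kappa+\sigma\kappa^2.
$$

This proves (11). ∎

## Appendix E. Proof of Lemma 7

We begin with two reductions, which also apply in Appendix F.

Multiplying all costs by a constant has the same effect on the iterates as multiplying $\alpha$ by it. It also rescales $C,\ell,\omega$ and $\varepsilon$. Since $\omega(c\varepsilon)\asymp\omega(\varepsilon)$ for fixed $c>0$, we may assume that $C\ge2V+3$ and $\ell\ge2$.

All our costs depend only on the first coordinate. Projection onto the cube acts coordinatewise, and by symmetry $G_i$ has only a first component. We therefore write $x_t,\theta_i,\nu,\hat g_i,\pi_i,G_i$ for first coordinates. The scalar $\nu$ is symmetric, has variance one, and satisfies $|\nu|\le V$.

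*Step 1: a linear cost.* Let $F_i(x)=x+V+2$ for all $i$. Then $F_i\ge1$ at every query, and $G_i=1$ on $\mathcal K$. Accuracy means that

$$
\overline{\mathbb E}[1+x_t]\le\varepsilon. \tag{17}
$$

Since $x_1=0$, this forces $T\ge2$.

Let $E_t$ be the event that $\nu_{i,t}\le-1/2$ for all $i$. It is independent of the past and has a fixed probability $p_0>0$. On $E_t$ we have $-\alpha\hat g_i(t)\ge\gamma/2$ for all $i$, so $1+x_{t+1}\ge\min\{2,\gamma/2\}$. For small $\varepsilon_0$, (17) therefore gives $\gamma\lesssim\varepsilon$. By (6), we may now assume that every $\theta_i(t+1)$ is within $1/4$ of $x_t$.

Fix a nondecreasing, twice continuously differentiable function $\phi:[-1,1]\to[0,1]$ that equals $(1+x)^2$ on $[-1,-1/2]$ and $1$ on $[0,1]$. Then $\phi(x)+\phi'(x)\lesssim1+x$. We expand $\phi(x_{t+1})$ about $x_t$.

If $x_t<0$, no node is projected at the endpoint $1$, so all $\pi_i(t)\le0$. If $x_t\ge0$, then $\phi'(x_t)=0$. In both cases the first-order term has conditional mean at least $-\alpha\phi'(x_t)$.

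If $x_t\le-3/4$, the remainder equals $(x_{t+1}-x_t)^2$, whose conditional mean is at least $p_0\gamma^2/4$ because of $E_t$. Otherwise the remainder is $O(\gamma^2)$, and $1+x_t>1/4$. Thus there are constants $c,c'>0$ with

$$
\mathbb E_t\phi(x_{t+1})-\phi(x_t)\ge c\gamma^2-c'(\alpha+\gamma^2)(1+x_t).
$$

Summing and using (17), we obtain

$$
\mathbb E\phi(x_{n+1})\ge1+cn\gamma^2-c'(\alpha+\gamma^2)T\varepsilon\qquad(0\le n\le T). \tag{18}
$$

Take $n=T$ and use $\phi\le1$. For small $\varepsilon_0$ this gives $\gamma^2\lesssim\alpha\varepsilon$, that is, $\kappa\lesssim\varepsilon$. Next, by (17), some $n<T$ has $\mathbb E\phi(x_{n+1})\le1/2$. For this $n$, (18) gives $1\lesssim\alpha T\varepsilon$.

*Step 2: a kink.* Let $F_i(x)=f(x)=\max\{2x,-x\}$ for all $i$. Then $\sigma\le2$, and $\Gamma_t=0$ because the rows of $Z(t)$ sum to zero. By (11), Step 1 and convexity,

$$
\mathbb E\tilde f(\hat x)-\tilde f(-\beta/8)\lesssim\varepsilon.
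$$

Accuracy gives $\mathbb E|\hat x|\le\varepsilon$, so $\mathbb E\tilde f(\hat x)\ge\tilde f(0)-2\varepsilon$.

On the other hand, $G(x)=\mathbb E[\nu f(x/\beta+\nu)]$ satisfies $G(0)=1/2$ and is $(2/\beta)$-Lipschitz. Hence $G\ge1/4$ on $[-\beta/8,0]$, and $\tilde f(0)-\tilde f(-\beta/8)\ge\beta/32$. Therefore $\beta\lesssim\varepsilon$. ∎

## Appendix F. Proof of Lemma 8

We use (13) throughout. We may assume that $\omega(\varepsilon)>0$ and $\alpha\ge\varepsilon^4$, since (14) is immediate otherwise.

*Step 1: the response of the network.* Let $v=(1,-1,0,\dots,0)^{\mathsf T}$ and $z_t=v^{\mathsf T}Z(t)v$. By (2), $|z_t|\le z_*$ for a constant $z_*\ge1$.

The vectors $y_t=Z(t)v$ satisfy $y_1=0$ and $y_{t+1}=A(t)y_t+v$. A doubly stochastic matrix does not increase the Euclidean norm, so $\|y_{t+1}-v\|^2\le\|y_t\|^2$. Equivalently,

$$
2z_{t+1}\ge2+\|y_{t+1}\|^2-\|y_t\|^2.
$$

Summing shows that, on every network,

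$$
\frac1T\sum_{t=1}^Tz_t\ge\frac{T-1}T\ge\frac12. \tag{19}
$$

*Step 2: the costs.* Let $h\in(0,1]$ be a small constant, fixed at the end of Step 3. Until then, implied constants do not depend on $h$. Set

$$
k=\frac1{2V\beta},\qquad \Lambda=\frac{h\,\omega(\varepsilon)}\varepsilon,\qquad \zeta=\frac1{4z_*},\qquad B=\frac{k\alpha\Lambda^2}{2N},\qquad \lambda=\frac{\zeta B}{32}.
$$

From (13) and $\omega\le4C$,

$$
k\alpha\asymp\beta\kappa,\qquad \Lambda\beta\lesssim h,\qquad \lambda\le B\lesssim\Lambda\kappa\lesssim h. \tag{20}
$$

The constants $c_1=\mathbb E[\nu\sin(\nu/(2V))]$ and $c_2=\mathbb E[\nu^2\cos(\nu/V)]$ satisfy $c_1>0$ and $c_2\ge1/2$. Define

$$
f_i(x)=\lambda x+v_i\frac{\Lambda\beta}{c_1}\sin kx,\qquad m(x)=\Big(1+\frac\zeta{c_2}\sin2kx\Big)^{1/2}.
$$

Then $f(x)=\lambda x$ and $1/2\le m^2\le3/2$. For small $h$, (20) gives $\lambda\le\ell$ and $|f_i|\le1/2\le m$ on $\mathcal K^+$.

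Let the $\xi_{i,t}$ be independent and uniform on $[-1,1]$. Set $F_i(x;\xi)=m(x)$ if $\xi\le f_i(x)/m(x)$, and $F_i(x;\xi)=-m(x)$ otherwise. Then $F_i$ has mean $f_i$, and A3 holds.

Over a distance $\delta$, the function $f_i-f$ changes by at most a constant times

$$
\Lambda\min\{\beta,\delta\}\lesssim h\,\omega(\varepsilon)\min\{1,\delta/\varepsilon\}\le h\,\omega(\delta).
$$

So A5 holds for small $h$. Also $\sigma\lesssim\Lambda$. Using the symmetry of $\nu$ and (9), we compute on $\mathcal K$

$$
\begin{gathered}
G_i(x)=\lambda+v_i\Lambda\cos kx,\qquad \Gamma_t(x)=Bz_t\sin2kx,\\
\mathbb E_t\hat g_i(t)^2=\beta^{-2}\big(1+\zeta\sin2k\theta_i(t)\big).
\end{gathered} \tag{21}
$$

*Step 3: the distribution of the phase.* Put $\varphi_t=2kx_t$. We claim that

$$
\overline{\mathbb E}[z_t\sin\varphi_t]\le-\zeta/16. \tag{22}
$$

By (16),

$$
\varphi_{t+1}=\varphi_t-X_t-\frac{2k}N\sum_i\pi_i(t),\qquad X_t=\frac{2k\alpha}N\sum_i\hat g_i(t).
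$$

We have $|X_t|\lesssim\kappa$. By (6), (10) and (20),

$$
|\mathbb E_tX_t|=2k\alpha|\lambda+b_t|\lesssim h\kappa^2,\qquad
k\,\overline{\mathbb E}\sum_i|\pi_i(t)|\lesssim\beta\kappa(\kappa+\Lambda\kappa)\lesssim(\varepsilon+h)\kappa^2.
$$

The estimates of different nodes are conditionally independent. The cross terms of $\mathbb E_tX_t^2$ are therefore $O(k^2\alpha^2\Lambda^2)=O(h\kappa^2)$. For the diagonal terms, use (21) and $|2k\theta_i(t)-\varphi_t|\lesssim\kappa$. With $D=\kappa^2/(2NV^2)$, this gives

$$
\tfrac12\mathbb E_tX_t^2=D\big(1+\zeta\sin\varphi_t+O(\varepsilon+h)\big).
$$

Let $U(\varphi)$ be either $\sin\varphi$ or $\cos2\varphi$. Taylor's formula, with a third-order remainder $O(\kappa^3)$, now yields

$$
\mathbb EU(\varphi_{t+1})-\mathbb EU(\varphi_t)=D\,\mathbb E\big[U''(\varphi_t)(1+\zeta\sin\varphi_t)\big]+Dr_t^U,\qquad \overline{\mathbb E}|r_t^U|\lesssim\varepsilon+h. \tag{23}
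$$

For small $\varepsilon_0$ we have $4D\le1$. Since $\alpha\ge\varepsilon^4$, we also have

$$
\frac1{DT}\asymp\frac1{\alpha T}\cdot\frac{\beta^4}\alpha\lesssim\varepsilon.
$$

Put $Q_t=\mathbb E\cos2\varphi_t$ and $Y_t=\mathbb E\sin\varphi_t+\zeta/2$. Let $r_t$ be the larger of the two values $|r_t^U|$. Using $2\sin^2\varphi=1-\cos2\varphi$, we get from (23)

$$
\begin{aligned}
|Q_{t+1}|&\le(1-4D)|Q_t|+4D\zeta+Dr_t,\\
|Y_{t+1}|&\le(1-D)|Y_t|+\tfrac12D\zeta|Q_t|+Dr_t.
\end{aligned}
$$

Summing the first inequality gives $\overline{\mathbb E}|Q_t|\le\zeta+O(\varepsilon+h)$. Summing the second then gives $\overline{\mathbb E}|Y_t|\le\zeta^2/2+O(\varepsilon+h)$. The numbers $z_t$ are deterministic, so (19) implies

$$
\overline{\mathbb E}[z_t\sin\varphi_t]\le-\frac\zeta4+\frac{z_*\zeta^2}2+O(\varepsilon+h)=-\frac\zeta8+O(\varepsilon+h).
$$

Fix $h$ and $\varepsilon_0$ small enough for (22) to hold.

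*Step 4: conclusion.* Apply (11) with $y=1$. By (13) and (20), its right side is $O(\varepsilon)$. Thus

$$
\overline{\mathbb E}\big[(\lambda+Bz_t\sin\varphi_t)(x_t-1)\big]\lesssim\varepsilon.
$$

Write $x_t-1=-2+(1+x_t)$. By (22), the left side is at least

$$
-2\lambda+\frac{\zeta B}8-Bz_*\overline{\mathbb E}[1+x_t]=2\lambda-\frac{32z_*}\zeta\,\lambda\,\overline{\mathbb E}[1+x_t].
$$

Finally, $\lambda\,\overline{\mathbb E}[1+x_t]=\mathrm{err}(T)\le\varepsilon$. Hence $\lambda\lesssim\varepsilon$. By the definition of $\lambda$, this says that $\alpha\,\omega(\varepsilon)^2\lesssim\beta\varepsilon^3\lesssim\varepsilon^4$. ∎

## Appendix G. Proof of Proposition 9

Here $n\lesssim\log T$ and $\gamma=\beta^2$, so $n\gamma\lesssim\beta$ and all $y_i$ stay bounded. Their network average is constant during block $k$; call it $\bar y^k$. Put $c^1=0$ and $c^{k+1}=\Pi_{\mathcal K}(\bar y^k)$. Both $c^k$ and $c^{k+1}$ are determined at the start of block $k$.

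By (2), $\|c_i^k-c^k\|\lesssim T^{-2}$. With $S^k=\frac1N\sum_iS_i^k$, it follows that

$$
c^{k+2}=\Pi_{\mathcal K}\big(c^{k+1}-\alpha S^k+O(T^{-2})\big),\qquad \|c^{k+1}-c^k\|\lesssim\beta.
$$

Given the past at the start of the block, the estimates within it are independent. By Lemma 1 and (4), the conditional mean of $S^k$ is $nG(c^k)+O(nT^{-2}\beta^{-2})$. Its conditional second moment is $O(n^2+n\beta^{-2})=O(n\beta^{-2})$.

Lemma 1, applied with $\omega\equiv4C$, also gives $\langle G(c^k),c^{k+1}-\theta^*\rangle\ge f(c^k)-f(\theta^*)-O(\beta)$. Since $\alpha=\beta^3$, we conclude that

$$
\mathbb E\|c^{k+2}-\theta^*\|^2\le\mathbb E\|c^{k+1}-\theta^*\|^2-2\alpha n\,\mathbb E\big[f(c^k)-f(\theta^*)\big]+O(\alpha n\beta).
$$

Sum over the blocks and use convexity. The mean of the $c^k$ has expected error $O(1/(\alpha T)+\beta)=O(T^{-1/4})$. Replacing $c^k$ by $c_i^k$ changes the error by $O(T^{-2})$. ∎
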